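# Predicting Graph Labelings with Memory Kept at the Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Herbster, Pasteris and Pontil (2015), each trial presents a vertex of an observed graph and a vertex of a latent graph. The hidden label of the latter decides which of $K$ labelings applies to the former. Their algorithm remembers the labelings in one matrix, which is updated globally after a mistake. We ask whether the memory can be kept at the vertices instead, so that two vertices exchange information only when they are queried together. We give a deterministic polynomial time learner of this kind that makes $O(KN\log(KN))$ mistakes on $N$ vertices in any query order, matching centralized matrix winnow. A centralized learner can avoid the logarithm, and we prove that a local learner cannot. For graphs of equal size our bound is optimal within $O(\log K)$, and within a constant factor for the enclosing max-norm class when $K$ is at most a small power of $N$. For fixed $K$ and a polynomial horizon, a randomized variant needs only $N^{\varepsilon}$ bits per vertex and still makes $N\,\mathrm{polylog}\,N$ mistakes.

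**Keywords:** online learning over graphs, decentralized learning, matrix winnow, switching, locally decodable codes

## 1. Introduction

Consider a game played on an $n$-vertex observed graph $\mathcal G$ and a $p$-vertex latent graph $\mathcal H$, and put $N=n+p$. Nature hides $K$ binary labelings of $\mathcal G$ and assigns one of them to each vertex of $\mathcal H$. On each trial it names a vertex $i$ of $\mathcal G$ and a vertex $j$ of $\mathcal H$. The learner guesses the label of $i$ under the labeling assigned to $j$, and is then told the answer. It is never told the assignment.

If the assignment were visible, memory would be a simple matter. Each vertex $i$ would record its own $K$ labels, and there would be at most $Kn$ mistakes. Herbster et al. (2015) showed that an efficient learner can remember the labelings even when the assignment is hidden. That memory is global: a mistake at one pair of vertices may change the predictions at all the others.

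We ask whether this is necessary. Give every vertex a register, and call a learner *local* if a trial reads and writes only the registers of the two queried vertices. Stochastic gradient descent for matrix factorization has this form. So does any system in which users and items keep their own state and communicate only when they interact. Since nature chooses the queries, it also controls the flow of information. It is therefore unclear whether a local learner can succeed even with unlimited computation.

We will give a deterministic local learner with
$$M\le 9KN\log(90KN) \tag{1}$$
mistakes. For $n=p$ we will also show that every local learner, whatever its resources, can be forced to make
$$\mathbb E M\ \ge\ \frac{Kn\log n}{24\log K} \tag{2}$$
mistakes. The centralized halving algorithm makes at most $Kn+p\log_2K$. Thus, for fixed $K$, locality raises the optimal bound from $\Theta(n)$ to $\Theta(n\log n)$.

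The bound (1) holds for all matrices of max-norm at most $\sqrt K$, and for that class we remove the $\log K$ from (2). It does not follow from a general principle: there are classes with $O(\log n)$ hidden bits per vertex for which locality costs more than any power of $\log n$.

Section 2 reviews earlier work, Section 3 defines the problem, and Section 4 describes the algorithm. Section 5 proves (1) and (2), and Section 6 reduces the size of the registers. Section 7 treats graphs with small cuts, switching sequences, and a connection with coding theory.

## 2. Related Work

Learning a matrix with $K$ row types is a classical problem, for which Goldman and Warmuth (1995) obtained $O(Kn+p\sqrt{n\log K})$ mistakes by weighted voting. Matrix multiplicative updates (Warmuth, 2007; Hazan et al., 2012) lead to bounds nearly linear in $N$. On two cliques, Herbster et al. (2015) obtain $O(K(Kn+p)\log(KN))$. Herbster et al. (2016) improve this to $O(KN\log N)$ through margin complexity, and Herbster et al. (2020) treat kernels, switching tasks and regret. Christiano (2014) removes the logarithm for a constant number of labels. His term "local" describes the queries and not the learner. All the nearly linear bounds above use a global matrix computation.

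Gossip methods for matrix completion, such as that of Mishra et al. (2016), optimize a fixed objective under a schedule chosen by the algorithm. Cooperative online learning (Cesa-Bianchi et al., 2020; Achddou et al., 2024) allows adversarial activations, but provides a fixed communication network. We know of no earlier nearly linear worst-case bound for a local learner with general $K$.

Several of our tools are borrowed. Lemma 6 is a discrete relative of the multivariate Golden–Thompson inequality of Sutter et al. (2017), and uses their complex interpolation argument. Ordered products of the same kind arise in Oja's algorithm. The preprint arXiv:2612.14446 shows that with a real step size the product can stay bounded while the corresponding sum grows. The preprint arXiv:2612.21107 controls such products for online PCA by extending them to complex steps. Our lower bounds use a gossip schedule in the style of Knödel (1975), classical Riesz products, and the matching structure of locally decodable codes (Katz and Trevisan, 2000). Section 6 combines sketch switching (Ben-Eliezer et al., 2020) with a use of clock digits modeled on Valiant's (1977) depth reduction. Section 7 uses the linear embedding of Herbster et al. (2008).

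## 3. Problem

The letter $i$ denotes a vertex of $\mathcal G$, the letter $j$ a vertex of $\mathcal H$, and $a$ a vertex of either graph. Logarithms are natural unless a base is shown, and $K\ge2$ is an integer. On trial $t$ the learner receives $(i_t,j_t)$, predicts $\hat y_t\in\{-1,1\}$, and receives $y_t\in\{-1,1\}$. We write $M$ for the number of mistakes.

A trial sequence is *generated by $K$ labelings* if there are $\boldsymbol\omega_1,\dots,\boldsymbol\omega_K\in\{-1,1\}^n$ and $\boldsymbol\mu\in\{1,\dots,K\}^p$ such that $y_t=\omega_{\mu_{j_t},i_t}$ for all $t$.

**Definition 1** *A learner is local if its state consists of one register per vertex and it obeys two rules. The prediction $\hat y_t$ depends only on $t$, $i_t$, $j_t$, the registers of $i_t$ and $j_t$, and random bits. After the trial only these two registers change, as a function of the same data and $y_t$.*

Our lower bounds allow unbounded registers and shared random bits.

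The max-norm of a matrix $\boldsymbol U\in\mathbb R^{n\times p}$ is the least $\gamma$ for which there are vectors $\boldsymbol u_a$ with $|\boldsymbol u_a|^2\le\gamma$ and $U_{ij}=\boldsymbol u_i^{T}\boldsymbol u_j$. It is a norm. We call $\boldsymbol U$ a *$K$-comparator* if $\|\boldsymbol U\|_{\max}\le\sqrt K$ and $U_{i_tj_t}\in\{-1,1\}$ for all $t$. Given a comparator, $F$ denotes the number of mistaken trials on which $y_t\ne U_{i_tj_t}$.

A sequence generated by $K$ labelings has a $K$-comparator with $F=0$, given by
$$\boldsymbol u_i=K^{-1/4}(\omega_{1,i},\dots,\omega_{K,i}),\qquad \boldsymbol u_j=K^{1/4}\boldsymbol e_{\mu_j}. \tag{3}$$
Throughout, we abbreviate $\Lambda(x):=9K\log(90Kx)$.

## 4. The Algorithm

Set
$$q=\lceil2\sqrt K\rceil,\qquad \beta=1+q^{-2},\qquad \eta=\log\beta .$$
A register holds a Laurent polynomial $\boldsymbol v(z)=\sum_{m\in\mathbb Z}\boldsymbol v^{(m)}z^m$ with coefficients in $\mathbb R^N$. We use the inner product
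$$\langle\boldsymbol v,\boldsymbol w\rangle=\sum_m\beta^m(\boldsymbol v^{(m)})^{T}\boldsymbol w^{(m)}$$
and its norm $\|\cdot\|$. Multiplication by $z^k$ multiplies the squared norm by $\beta^k$.

> **Algorithm 1**
>
> **Parameter:** $K$.
>
> **Initialization:** $\boldsymbol v_a\leftarrow\boldsymbol e_a$ for every vertex $a$.
>
> **For** $t=1,2,\dots$
> - Receive $(i,j)$. Predict $1$ if $\langle\boldsymbol v_i,\boldsymbol v_j\rangle\ge0$, and $-1$ otherwise.
> - Receive $y$. After a mistake, set $\boldsymbol v^{\pm}=\frac12(\boldsymbol v_i\pm y\boldsymbol v_j)$ and
> $$\boldsymbol v_i\leftarrow z^{q-1}\boldsymbol v^++z^{-q-1}\boldsymbol v^-,\qquad \boldsymbol v_j\leftarrow y\,(z^{q-1}\boldsymbol v^+-z^{-q-1}\boldsymbol v^-). \tag{4}$$

If $z$ were a real number slightly above one, (4) would be a gradient step for matrix factorization with weight decay. Keeping $z$ as a variable is what lets us handle an adversarial order of updates.

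After $M$ mistakes, all exponents are at most $(q+1)M$ in absolute value, and all coefficients are dyadic rationals of $O(M)$ bits. A trial therefore takes time polynomial in $K$, $N$ and $M$, in exact arithmetic. No threshold needs to be tuned, and there is no global normalization.

## 5. Main Result

We state the upper and lower bounds together, and then prove them in turn.

**Theorem 2** *Algorithm 1 is local. On every trial sequence, and for every $K$-comparator,*
$$M\le4F+N\Lambda(N).$$

**Theorem 3** *Let $n=p$ and consider any local learner, possibly randomized.*

*(i) If $2\le K\le n$, some sequence generated by $K$ labelings forces $\mathbb EM\ge Kn\log n/(24\log K)$.*

*(ii) There are absolute constants $c,n_0>0$ such that, if $n\ge n_0$ and $2\le K\le n^{1/5}$, some sequence agreeing with a $K$-comparator on every trial forces $\mathbb EM\ge cKn\log n$.*

Section 6 requires a slightly stronger form of Theorem 2. Call an update (4) *admissible* if, just before it,
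$$y\langle\boldsymbol v_i,\boldsymbol v_j\rangle\le\frac{\|\boldsymbol v_i\|^2+\|\boldsymbol v_j\|^2}{4q}. \tag{5}$$
Every update of Algorithm 1 is admissible, because the left side is nonpositive on a mistake. We prove the bound for any sequence of $M$ admissible updates, $F$ of which disagree with the comparator. Vertices that take part in no update can be deleted, so $N$ need only count the others.

Number the updates $t=1,\dots,M$ and define
$$\boldsymbol X_t=qy_t(\boldsymbol e_{i_t}\boldsymbol e_{j_t}^T+\boldsymbol e_{j_t}\boldsymbol e_{i_t}^T)-\boldsymbol e_{i_t}\boldsymbol e_{i_t}^T-\boldsymbol e_{j_t}\boldsymbol e_{j_t}^T .$$
Let $\boldsymbol P(z)=\sum_m\boldsymbol P_mz^m$ be the matrix whose rows are the final registers.

**Proposition 4** *The matrix $\boldsymbol P(z)$ is unitary for $|z|=1$. Moreover $\boldsymbol P(1)=\boldsymbol I$ and $\boldsymbol P'(1)=\sum_t\boldsymbol X_t$.*

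**Proof** The matrix $\boldsymbol X_t$ has eigenvalue $q-1$ on $\boldsymbol e_{i_t}+y_t\boldsymbol e_{j_t}$ and eigenvalue $-q-1$ on $\boldsymbol e_{i_t}-y_t\boldsymbol e_{j_t}$. It vanishes on the orthogonal complement of these vectors. Hence (4) is left multiplication by $z^{\boldsymbol X_t}$, and
$$\boldsymbol P(z)=z^{\boldsymbol X_M}\cdots z^{\boldsymbol X_1}.$$
Each factor is unitary on the unit circle. At $z=1$ it equals $\boldsymbol I$ and has derivative $\boldsymbol X_t$. ∎

**Lemma 5** *We have $\sum_m\beta^m\|\boldsymbol P_m\|_{\mathrm{Fro}}^2=\sum_a\|\boldsymbol v_a\|^2\le N$.*

**Proof** The sum is initially $N$. Before an update, put $E=\|\boldsymbol v_i\|^2+\|\boldsymbol v_j\|^2$ and $c=y\langle\boldsymbol v_i,\boldsymbol v_j\rangle$, so that $\|\boldsymbol v^\pm\|^2=(E\pm2c)/4$. By the parallelogram law, the update replaces $E$ by
$$
\begin{aligned}
2\beta^{q-1}\|\boldsymbol v^+\|^2+2\beta^{-q-1}\|\boldsymbol v^-\|^2
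&=e^{-\eta}\big(E\cosh(q\eta)+2c\sinh(q\eta)\big)\\
&\le Ee^{-\eta}\cosh(q\eta)\Big(1+\frac{\tanh(q\eta)}{2q}\Big)\\
&\le E\exp\Big(-\eta+\frac{q^2\eta^2}{2}+\frac\eta2\Big)\le E .
\end{aligned}
$$
The first inequality is (5). The second uses $\cosh x\le e^{x^2/2}$ and $\tanh x\le x$, and the third uses $q^2\eta\le1$. ∎

The next lemma converts this bound on an ordered product into a bound on a sum.

**Lemma 6** *We have $\lambda_{\max}\big(\sum_t\boldsymbol X_t\big)\le3q^2\log(10q^2N)$.*

**Proof** Fix a real unit vector $\boldsymbol x$ and let $f(z)=\boldsymbol x^T\boldsymbol P(z)\boldsymbol x=\sum_mf_mz^m$. By Proposition 4, $f(1)=1$, and it suffices to bound $f'(1)$. The same proposition gives $|f|\le1$ on the unit circle, so $\sum_mf_m^2\le1$ by Parseval's identity. Lemma 5 gives $\sum_m\beta^mf_m^2\le N$.

Let $\rho=\beta^{1/4}$. Apply the Cauchy–Schwarz inequality separately to the nonnegative and the negative exponents. For $|z|=\rho$ this yields
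$$|f(z)|\le\sqrt N\Big(\sum_{m\ge0}\beta^{-m/2}\Big)^{1/2}+\Big(\sum_{m>0}\beta^{-m/2}\Big)^{1/2}\le A:=\Big(\frac{4N}{1-\beta^{-1/2}}\Big)^{1/2}.$$
The three circles theorem (Lemma A.14) now gives $f(\rho^s)\le A^s$ for $s\in[0,1]$. Both sides equal one at $s=0$. Comparing their right derivatives there, we get $f'(1)\log\rho\le\log A$, that is,
$$f'(1)\le\frac2\eta\log\frac{4N}{1-\beta^{-1/2}} .$$
Put $\xi=q^{-2}\le1/4$. Then $\eta\ge\xi/(1+\xi)\ge4\xi/5$ and $1-\beta^{-1/2}\ge\xi/2-3\xi^2/8\ge2\xi/5$. Substituting these estimates proves the lemma. ∎

**Proof of Theorem 2** Locality is immediate from (4). Let $\boldsymbol Z$ be the Gram matrix of the comparator vectors $\boldsymbol u_a$. It is positive semidefinite and has trace at most $N\sqrt K$. Since $2\sqrt K\le q$,
$$\operatorname{Tr}(\boldsymbol Z\boldsymbol X_t)=2qy_tU_{i_tj_t}-|\boldsymbol u_{i_t}|^2-|\boldsymbol u_{j_t}|^2\ge2qy_tU_{i_tj_t}-q .$$
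Now $\sum_ty_tU_{i_tj_t}=M-2F$, so Lemma 6 gives
$$q(M-4F)\le\operatorname{Tr}\Big(\boldsymbol Z\sum_t\boldsymbol X_t\Big)\le3q^2N\sqrt K\log(10q^2N).$$
Divide by $q$ and use $q\le3\sqrt K$. ∎

We turn to the lower bounds. Fix a sequence of $T$ queries. The *past* of trial $t$ consists of the trials $s<t$ for which there is a chain $s=s_0<s_1<\dots<s_k=t$ whose consecutive members share a vertex.

**Lemma 7** *Suppose the labels are drawn at random so that each $y_t$ is uniform and independent of the labels in its past. Then every local learner has $\mathbb EM=T/2$.*

**Proof** Fix the learner's random bits. A register read on trial $t$ is either in its initial state or was last written on some trial $s$. In the latter case, $s$ and its past belong to the past of $t$. By induction on $t$, both registers are functions of the labels in the past of $t$. The same is then true of $\hat y_t$, which is therefore wrong with probability $1/2$. ∎

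**Proof of Theorem 3(i)** Put $\kappa=\lfloor K/2\rfloor$ and $b=\kappa+1$. Let $\ell\ge0$ be the largest integer with $\kappa b^\ell\le n$. We build a gadget with observed vertices $(c,x)$ and latent vertices $[k,x]$, where $c,k\in\{1,\dots,\kappa\}$ and $x\in\mathbb Z_b^\ell$.

Draw independent uniform signs $\omega_{k,i}$ and $\sigma_j$. Assign the labeling $\sigma_j\boldsymbol\omega_k$ to the latent vertex $j=[k,x]$. This uses at most $2\kappa\le K$ labelings. With $r\in\{0,\dots,\ell\}$ and $\boldsymbol e_0:=0$, present the queries
$$\big((c,x+c\boldsymbol e_r),\ [k,x]\big)$$
in lexicographic order of $(k,r,x,c)$.

For fixed $(k,r)$ the queries form vertex-disjoint stars, one for each $x$. Hence the past of query $(k,r,x,c)$ contains only queries of three kinds: those with smaller $k$, those with the same $k$ and smaller $r$, and earlier queries of its own star. We exhibit a change of signs that negates the current label and preserves the labels of all three kinds.

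If $r=0$, negate $\omega_{k,(c,x)}$, which no earlier query involves. If $r\ge1$, negate $\omega_{k,(c',x')}$ and $\sigma_{[k,x']}$ for all $c'$ and all $x'$ with $x'_r=x_r+c$. The effects are as follows.

- Queries with smaller $k$ involve none of these signs.
- A query with the same $k$ and smaller $r$ joins two vertices with the same $r$-th coordinate. Either both of its signs change or neither does.
- The $b$ vertices of the current star have distinct $r$-th coordinates. Only the sign at the current leaf changes.

The change preserves the distribution, so Lemma 7 applies.

Take $\lfloor n/(\kappa b^\ell)\rfloor$ disjoint gadgets. They cover at least $n/2$ vertices of each graph, so $T\ge\kappa(\ell+1)n/2$. Finally, $\kappa\ge K/3$ and $n<\kappa b^{\ell+1}\le K^{2(\ell+1)}$. Thus $T/2\ge Kn\log n/(24\log K)$, and some choice of signs attains at least this average. ∎

**Proof of Theorem 3(ii)** After discarding at most half of the vertices, we may assume that $n=2^m$ and $K\le(2n)^{1/5}$. Identify both vertex sets with $\mathbb F_2^m$. Put $\epsilon=\sqrt{2/K}\le1$ and $\ell=\lfloor(K/4)\log n\rfloor$.

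Draw $g_1,\dots,g_\ell\in\mathbb F_2^m$ and signs $x_1,\dots,x_\ell$, all uniformly and independently. In phase $r$, query $(i,i+g_r)$ for every $i$, always with label $x_r$. Each phase is a perfect matching, so the past of a trial lies in earlier phases. Conditioning on the $g_r$ and applying Lemma 7 gives $\mathbb EM=n\ell/2$.

To construct a comparator, consider the nonnegative function
$$w(\xi)=\prod_{r=1}^\ell\big(1+\epsilon x_r(-1)^{g_r\cdot\xi}\big),\qquad \xi\in\mathbb F_2^m .$$
Its Fourier coefficients are
$$\hat w(g)=\frac1n\sum_\xi w(\xi)(-1)^{g\cdot\xi}=\sum_{J:\ \sum_{r\in J}g_r=g}\epsilon^{|J|}\prod_{r\in J}x_r .$$
Set $\delta_0=\hat w(0)-1$, and $\delta_r=\hat w(g_r)-\epsilon x_r$ for $r\ge1$. Distinct monomials in the $x_r$ are orthogonal, and the sum of any nonempty subfamily of the $g_r$ vanishes with probability $1/n$. Therefore
$$\mathbb E\delta_r^2\le(1+\epsilon^2)^\ell/n\le n^{-1/2}\qquad(0\le r\le\ell).$$
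It follows that $\mathbb E\sum_r|\delta_r|\le(\ell+1)n^{-1/4}=o(1)$. Also, two of the $g_r$ coincide with probability at most $\ell^2/n=o(1)$. So for large $n$, with probability at least $3/4$, the $g_r$ are distinct and $\sum_{r=0}^\ell|\delta_r|\le\sqrt2-1$.

On this event define
$$U_{ij}=\frac1\epsilon\Big(\hat w(i+j)-\sum_{r=1}^\ell\delta_r\,\mathbf 1[i+j=g_r]\Big).$$
Then $U_{i,i+g_r}=x_r$. The matrix $(\hat w(i+j))_{ij}$ is a nonnegative combination of rank one sign matrices, with total weight $\hat w(0)=1+\delta_0$. Rank one sign matrices and permutation matrices have max-norm one. Hence $\|\boldsymbol U\|_{\max}\le\sqrt2/\epsilon=\sqrt K$.

Outcomes outside the event contribute at most $n\ell/4$ to $\mathbb EM$. Some outcome inside it therefore forces at least $n\ell/4$ expected mistakes. ∎

The logarithm in part (ii) is also due to locality. By Grothendieck's inequality, a $K$-comparator is $O(\sqrt K)$ times a convex combination of rank one sign matrices. There are at most $2^N$ of these, so centralized Winnow over them makes $O(KN)$ mistakes.

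## 6. Small Registers

The registers of Algorithm 1 can grow as large as the history of mistakes. A single random projection does not obviously compress them, because the updates would depend on the projection through the mistakes. We arrange the updates so that this dependence has only a few stages.

Fix integers $h\ge1$ and $B\ge2$, and put $W=B^h$. A *clock* is a nondecreasing sequence of integers $\tau_t\in[0,W)$ that is known to the learner and increases strictly after each mistake. If there are at most $W$ trials, a local learner can use $\tau_t=t-1$.

**Theorem 8** *Let $D\ge4h^2\Lambda(2W)$ be an integer and let $\delta\in(0,1)$. Given a clock, there is a randomized local learner whose register size in bits and time per trial are $(BD^h\log(N/\delta))^{O(1)}$. With probability at least $1-\delta$, for every $K$-comparator,*
$$M\le8F+ND^h. \tag{6}$$
*In (6), $N$ need only count the vertices involved in mistakes. Nature may adapt to the learner's past predictions.*

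For fixed $K$ and $\varepsilon>0$, and polynomially many trials, a large enough constant $h$ gives $O(N^\varepsilon)$ bits per register and $8F+N\,\mathrm{polylog}\,N$ mistakes. The construction has three parts.

**Copies.** For $0\le l\le h$, a *level $l$ period* is an interval of clock values of the form $[kB^l,(k+1)B^l)$. Each vertex keeps a counter $c_{l,\sigma}$ for every $l\in\{1,\dots,h\}$ and every word $\sigma\in\{0,\dots,D-1\}^{l-1}$. This counter is zero at the start of each level $l$ period.

A queried vertex starts with $l=1$ and the empty word $\sigma$. While $l<h$ and $c_{l,\sigma}<D$, it appends $c_{l,\sigma}$ to $\sigma$ and increases $l$. It then acts through the *copy*
$$\big(\text{vertex},\ l,\ \sigma,\ \text{current level }l\text{ period},\ \lfloor c_{l,\sigma}/D\rfloor\big),$$
whose level is $l$. After a mistake, the vertex increments every counter it visited, including the last.

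**Lemma 9** *(i) A level $l$ copy is used within one level $l$ period, and takes part in at most $D$ mistakes.*

*(ii) It takes part in at most one mistake in each level $l-1$ period.*

*(iii) If a vertex takes part in $m$ mistakes, at most $D^{h-1}+hm/D$ of its copies take part in mistakes.*

**Proof** Part (i) follows from the last two components of the copy's name.

For (ii), we show that $c_{l,\sigma}$ is incremented at most once per level $l-1$ period. For $l=1$ this is the clock property. For $l>1$, let $\sigma$ be the word $\sigma'$ followed by the letter $x$. Each increment of $c_{l,\sigma}$ also takes $c_{l-1,\sigma'}$ from $x$ to $x+1$, and that happens at most once per level $l-1$ period.

For (iii), a copy with last component zero must have level $h$. There is only one level $h$ period, so there are at most $D^{h-1}$ such copies. Charge a copy with last component $g\ge1$ to the $D$ increments that took its counter from $(g-1)D$ to $gD$. These sets of increments are disjoint, and there are at most $hm$ increments in all. ∎

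**Instances.** For each $l\ge1$ and each level $l$ period, we keep a separate instance of the update (4), whose vertices are copies. A trial is handled by the current instance at the larger of the levels of its two copies. The *rounds* of a level $l$ instance are its $B$ periods of level $l-1$.

By Lemma 9(i), a copy belongs to at most $h$ instances. By Lemma 9(ii), every mistake of an instance has an endpoint that takes part in no other mistake of that round. Thus the mistakes of one round form vertex-disjoint stars, each with at most $D$ edges.

**Sketches.** Each instance has independent random sign matrices $\boldsymbol R_1,\dots,\boldsymbol R_B$, with $\nu$ rows and one column for each possible copy. In place of its polynomial $\boldsymbol v_a$, a copy stores $\boldsymbol R_1\boldsymbol v_a,\dots,\boldsymbol R_B\boldsymbol v_a$. Initially these are the copy's own columns, which it draws when first used. In round $r$ the learner predicts with the sign of $\langle\boldsymbol R_r\boldsymbol v_i,\boldsymbol R_r\boldsymbol v_j\rangle$. After a mistake it applies the linear update (4) to all $B$ sketches. The exact polynomials appear only in the analysis.

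**Lemma 10** *For some $\nu=O(q^2D\log(NWD^h/\delta))$, with probability at least $1-\delta$, every update of every instance is admissible.*

**Proof** Fix an instance and a round $r$. Before this round, $\boldsymbol R_r$ has influenced no prediction. It is therefore independent of the exact polynomials $\boldsymbol v_a^0$ at the start of the round, and we condition on them.

Each round increases the largest absolute exponent by at most $(q+1)D$. So all exponents in the instance lie in a fixed interval of $Q=2(q+1)DB+1$ integers. For polynomials with such exponents, the discrete Parseval identity reads
$$\|\boldsymbol v\|^2=\frac1Q\sum_{\zeta^Q=1}\big|\boldsymbol v(\sqrt\beta\,\zeta)\big|^2. \tag{7}$$

Take any $\zeta$ and any set of at most $2D+2$ copies. The real and imaginary parts of their vectors $\boldsymbol v_a^0(\sqrt\beta\zeta)$ span a real subspace of dimension at most $4D+4$. There are at most $2hND^hW^2$ possible copies, and at most $2W$ rounds over all instances. Lemma A.15 and a union bound give the following, with probability at least $1-\delta$. In every round, $\boldsymbol R_r/\sqrt\nu$ preserves squared lengths on all these subspaces within a factor $1\pm\frac1{2q}$. It then does so on their complexifications as well.

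During the round, $\boldsymbol v^+$ and $\boldsymbol v^-$ are combinations of the $\boldsymbol v_a^0$ from at most two stars, with scalar Laurent polynomials as coefficients. By (7), their squared norms are preserved within the same factor. A mistake implies $\|\boldsymbol R_r\boldsymbol v^+\|\le\|\boldsymbol R_r\boldsymbol v^-\|$, and hence
$$y\langle\boldsymbol v_i,\boldsymbol v_j\rangle=\|\boldsymbol v^+\|^2-\|\boldsymbol v^-\|^2\le\frac{\|\boldsymbol v^+\|^2+\|\boldsymbol v^-\|^2}{2q}=\frac{\|\boldsymbol v_i\|^2+\|\boldsymbol v_j\|^2}{4q}.$$
This is (5). ∎

**Proof of Theorem 8** Give each copy the comparator vector of its vertex. An instance makes at most $W$ updates, so it updates at most $2W$ copies. On the event of Lemma 10, apply the admissible form of Theorem 2 to each instance and sum. By Lemma 9(iii),
$$M\le4F+h\Lambda(2W)\Big(ND^{h-1}+\frac{2hM}D\Big)\le4F+\frac{ND^h}4+\frac M2 ,$$
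which gives (6).

A vertex has at most $hD^{h-1}$ counters, and it keeps only the current copy of each. Each copy stores at most $hB$ sketches of $\nu Q$ coefficients. A chain of dependent updates within an instance has length at most $DB$, so each coefficient is a dyadic rational of $O(DB)$ bits. A vertex also stores the clock value at its last query, and performs any overdue resets when it is next queried. The learner is therefore local, with the stated space and time. ∎

## 7. Discussion

We now bring in the edges of the two graphs, specialize to switching, and examine how far locality can be taken.

### 7.1 Graphs with Small Cuts

A strictly local learner cannot have a bound that depends only on the cuts. Indeed, by Lemma 7, a perfect matching with one common random label forces $n/2$ expected mistakes, although every cut is zero. We therefore let groups of vertices share a register. A trial still touches two registers, and the only further state is the current partition into groups.

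Assume both graphs are connected, and list the vertices of each in depth-first order. Repeated halving of a list gives a binary tree of intervals, which we call *cells*. Begin with one cell per graph, and run Algorithm 1 with the current cells as its vertices. When a cell with at least two vertices has taken part in $L$ mistakes, replace it by its two halves and give them fresh registers.

Let $\Phi\le\sum_k\operatorname{cut}_{\mathcal G}(\boldsymbol\omega_k)$ be the number of edges of $\mathcal G$ cut by at least one $\boldsymbol\omega_k$. Let $\operatorname{cut}_{\mathcal H}(\boldsymbol\mu)$ be the number of edges of $\mathcal H$ whose ends have different latent labels.

**Corollary 11** *With $L=\lceil8\Lambda(2N)\rceil$, on every sequence generated by $K$ labelings,*
$$M=O\big(K\log(KN)\,(1+\Phi\log n+\operatorname{cut}_{\mathcal H}(\boldsymbol\mu)\log p)\big).$$

**Proof** Call a cell *mixed* if $\boldsymbol\mu$, or some $\boldsymbol\omega_k$, is not constant on it. By Lemma A.16 the number $I$ of mixed cells is at most $2\Phi\lceil\log_2n\rceil+2\operatorname{cut}_{\mathcal H}(\boldsymbol\mu)\lceil\log_2p\rceil$. Give each cell the vector (3) of its first vertex. This comparator can err only at a mixed cell, so $F\le LI$.

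There are at most $2M/L$ splits, so at most $\min(2N,\,2+4M/L)$ cells are used. Theorem 2 gives $M\le4LI+2\Lambda(2N)+M/2$, and the claim follows. ∎

This has the form of Theorem 1 of Herbster et al. (2015), with $\log n$ and $\log p$ in place of the resistance diameters.

### 7.2 Switching

Suppose now that only vertices of a connected graph $\mathcal G$ are presented, and that the active labeling changes at most $S$ times among $\boldsymbol\omega_1,\dots,\boldsymbol\omega_K$. The latent side is then a single working register, carried from trial to trial. Its size matters here, since an unbounded working register could hold the whole memory.

**Corollary 12** *For every fixed $h$ there is a randomized learner that uses one cell register and the working register on each trial. Its register size and time per trial are $n^{O(1/h)}(K\log(Kn))^{O(h)}$, and*
$$\mathbb EM=O_h\big(SK\log(Kn)+(K\log(Kn))^h(1+\Phi\log n)\big).$$

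**Proof** Take $B=D\lceil(128n)^{1/h}\rceil$ and $W=B^h$, where $D$ is the least positive integer with $D\ge4h^2\Lambda(2W)$. Then $D=O_h(K\log(Kn))$ and $W\ge128nD^h$. Restart the learner after every $W$ mistakes. Within each such epoch, let the clock be the number of mistakes so far, which the working register stores.

Run the learner of Theorem 8 on cells of $\mathcal G$, with $L=4D^h$ and $\delta=1/W$. As latent copies use the consecutive blocks of $D$ clock values, each with level one. Since $D$ divides $B$, they satisfy Lemma 9(i) and (ii). An epoch with $M_e$ mistakes uses at most $1+M_e/D$ blocks, so together they satisfy (iii) as the copies of a single vertex.

The proof of Theorem 8 remains valid if each copy has its own comparator vector. Give each block the vector (3) of the labeling active at its first mistake, and treat cells as in Corollary 11. If the epoch contains $S_e$ switches, then $F\le DS_e+LI$, where $I\le\min(n-1,\,2\Phi\lceil\log_2n\rceil)$ counts the mixed cells. At most $1+2M_e/L$ cells are used. So (6) gives
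$$M_e\le8(DS_e+LI)+(2+2M_e/L)D^h,$$
and hence
$$M_e\le16DS_e+64(I+1)D^h .$$
The last term is at most $W/2$, so a completed epoch has $M_e=W\le32DS_e$. The epochs in which (6) holds thus contribute at most $32DS+64(I+1)D^h$ mistakes in total.

Given the earlier epochs, (6) fails in an epoch with probability at most $1/W$, and a failure costs at most $W$ mistakes. At most $1+M/W$ epochs begin. Failures therefore add at most $1+\mathbb EM/2$ in expectation, and rearranging completes the proof. ∎

The cost per switch is $O_h(K\log(Kn))$, with no dependence on the horizon. The one-time cost is larger than in the centralized bound of Herbster et al. (2020), in which the complexity of the labelings is not multiplied by any power of $K$.

### 7.3 Locally Decodable Codes

The proof of Theorem 3(ii) follows a general pattern. Suppose a message $x\in\{-1,1\}^\ell$ is encoded by one symbol at each vertex. Suppose also that, for each $r$, the bit $x_r$ can be computed from the two symbols on every edge of some perfect matching. This is a two-query locally decodable code. By Lemma 7, presenting the matchings in turn forces $n\ell/2$ expected mistakes.

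A local mistake bound is thus also a lower bound on the length of such codes. When the decoded labels always have a $K$-comparator, Theorem 2 gives $\ell=O(K\log(Kn))$. This is an exponential lower bound of the kind proved by Kerenidis and de Wolf (2004). In the other direction, good codes rule out a local analogue of the halving algorithm.

**Proposition 13** *For infinitely many $n=p$ there are known functions $f_{ij}$ with the following property. Suppose $y_t=f_{i_tj_t}(C_{i_t},C_{j_t})$ for hidden strings $C_a$ of $O(\log n)$ bits. Then halving makes $O(n\log n)$ mistakes, while every local learner can be forced to make $n(\log n)^{\omega(1)}$ in expectation.*

**Proof** There are $2^{O(n\log n)}$ choices of the hidden strings, which gives the first claim.

The two-server scheme of Dvir and Gopi (2016) provides, for each $\ell$, an integer $m=\ell^{o(1)}$, distinct vectors $g_1,\dots,g_\ell\in\mathbb Z_6^m$, and an encoding of each $x\in\{-1,1\}^\ell$ by strings $C_i(x)$ of $O(m)$ bits, indexed by $i\in\mathbb Z_6^m$. For every $i$ and $r$, the bit $x_r$ is a known function of $C_i(x)$ and $C_{i+g_r}(x)$.

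Take both vertex sets to be $\mathbb Z_6^m$. Let $f_{i,i+g_r}$ be this function, and define the other $f_{ij}$ arbitrarily. For uniform $x$, the matchings $\{(i,i+g_r)\}_i$ force $n\ell/2$ expected mistakes, and $\ell=(\log n)^{\omega(1)}$. ∎

### 7.4 Final Remarks

A memory for $K$ recurring labelings needs no central store. For fixed $K$ and graphs of equal size, keeping it at the vertices costs a factor $\Theta(\log n)$ in mistakes, and a deterministic polynomial time rule attains this.

Two gaps remain. For sequences generated by $K$ labelings, (1) and (2) differ by a factor of order $\log K$. Theorem 3(ii) shows that any improvement of (1) must use more than the max-norm. We also do not know whether a deterministic local learner with polylogarithmic registers can make only $N\,\mathrm{polylog}\,N$ mistakes.

## Appendix A. Auxiliary Results

The first lemma is a case of Hadamard's three circles theorem.

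**Lemma A.14** *Let $f$ be a Laurent polynomial and let $\rho>1$. If $|f|\le1$ on $|z|=1$ and $|f|\le A$ on $|z|=\rho$, then $|f|\le A^s$ on $|z|=\rho^s$ for every $s\in[0,1]$.*

The second is the standard subspace embedding bound. It follows from Vershynin (2018, Theorem 4.6.1).

**Lemma A.15** *There is an absolute constant $C$ with the following property. Let $V$ be a $d$-dimensional subspace of a real coordinate space, and let $\epsilon,\delta\in(0,1)$. Let $\boldsymbol R$ have $\nu\ge C(d+\log(1/\delta))/\epsilon^2$ rows of independent uniform signs. With probability at least $1-\delta$, every $\boldsymbol x\in V$ satisfies*
$$(1-\epsilon)|\boldsymbol x|^2\le|\boldsymbol R\boldsymbol x|^2/\nu\le(1+\epsilon)|\boldsymbol x|^2 .$$

The third rests on the linear embedding of Herbster et al. (2008).

**Lemma A.16** *Suppose a labeling of a connected $n$-vertex graph, over any label set, cuts $\phi$ edges. Then it is nonconstant on at most $2\phi\lceil\log_2n\rceil$ cells.*

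**Proof** A depth-first traversal crosses each edge of its spanning tree twice. Hence at most $2\phi$ consecutive pairs in the depth-first order have different labels. Every cell on which the labeling is nonconstant contains such a pair, and each pair lies in at most $\lceil\log_2n\rceil$ cells. ∎

## References

J. Achddou, N. Cesa-Bianchi, and P. Laforgue. Multitask online learning: listen to the neighborhood buzz. In *AISTATS*, 2024.

O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. In *PODS*, 2020.

N. Cesa-Bianchi, T. Cesari, and C. Monteleoni. Cooperative online learning: keeping your neighbors updated. In *ALT*, 2020.

P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014.

Z. Dvir and S. Gopi. 2-server PIR with subpolynomial communication. *Journal of the ACM*, 63(4), 2016.

S. A. Goldman and M. K. Warmuth. Learning binary relations using weighted majority voting. *Machine Learning*, 20, 1995.

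E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

M. Herbster, G. Lever, and M. Pontil. Online prediction on large diameter graphs. In *NIPS*, 2008.

M. Herbster, S. Pasteris, and M. Pontil. Predicting a switching sequence of graph labelings. *Journal of Machine Learning Research*, 16:2003–2022, 2015.

M. Herbster, S. Pasteris, and M. Pontil. Mistake bounds for binary matrix completion. In *NIPS*, 2016.

M. Herbster, S. Pasteris, and L. Tse. Online multitask learning with long-term memory. In *NeurIPS*, 2020.

J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, 2000.

I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *Journal of Computer and System Sciences*, 69(3), 2004.

W. Knödel. New gossips and telephones. *Discrete Mathematics*, 13, 1975.

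B. Mishra, H. Kasai, and A. Saroop. A Riemannian gossip approach to decentralized matrix completion. arXiv:1605.06968, 2016.

D. Sutter, M. Berta, and M. Tomamichel. Multivariate trace inequalities. *Communications in Mathematical Physics*, 352, 2017.

L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *MFCS*, 1977.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. K. Warmuth. Winnowing subspaces. In *ICML*, 2007.

*Linear regret for Oja's algorithm under oblivious rank-one rewards.* Preprint, arXiv:2612.14446, 2026.

*Nearly optimal online PCA with linear memory.* Preprint, arXiv:2612.21107, 2026.
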